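# Volatility Inference under Microstructure Noise at Arbitrary Stopping Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate integrated volatility from noisy prices observed at stopping times. The times may depend on the price in any way, need not obey a law of large numbers, and may leave long gaps. We construct a recursive estimator whose accuracy is governed by an explicit function $R_n$ of the observed times. It is asymptotically normal without bias whenever its variance stabilizes, and it gives valid confidence intervals even when the variance does not. For regular times it has rate $n^{1/4}$ and the classical efficient variance. The optimal error is of order $\sqrt{R_n}$ for nonrandom times. Endogenous times cost an additional power of $\log\log n$, for which we prove matching upper and lower bounds.

## 1. Introduction

Let the efficient log price follow
$$dX_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad t\in[0,1].$$
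The target is the integrated volatility $\langle X,X\rangle_t=\int_0^t\sigma_s^2\,ds$. With $n$ exact prices at regular times, realized volatility estimates it at rate $n^{1/2}$. Transaction data depart from this ideal in two ways:

- (a) prices carry microstructure noise;
- (b) the observation times depend on the price.

Under (a) alone the best rate is $n^{1/4}$ (Gloter and Jacod, 2001). It is reached by Zhang (2006), Barndorff-Nielsen et al. (2008) and Jacod et al. (2009). Reiß (2011) found the efficient variance; see also Jacod and Mykland (2015) and Clinet and Potiron (2018). Under (b) alone, Fukasawa (2010) and Li et al. (2014) showed that realized volatility acquires an asymptotic bias.

Li, Zhang and Zheng (2013), henceforth LZZ, treated (a) and (b) together. For a mesh $O_p(n^{-1+\eta})$ with $\eta<1/9$, they obtained a central limit theorem at rates $n^{\alpha/2}$ with $\alpha<(1-\eta)/2$. They assume limits for the counting process, for a quartic statistic and for the tricity. Removing their bias also needs a convergence rate for the tricity.

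Koike (2013, 2016, 2017) reached the rate $n^{1/4}$ without bias; see also Bibinger and Mykland (2016). Koike assumes that the rescaled conditional expected durations converge at a polynomial rate to a regular positive process. He also assumes a mesh $o_p(n^{-\xi})$, for some $\xi>5/6$ in the first paper and for every $\xi<1$ in the other two. Thus the times are essentially regular on the scale of the averaging window.

We remove this restriction. Our one standing condition on the times is of Lindeberg type and involves only the observed times. The results are as follows.

1. For all such times, one estimator has variance of order $R_n$ and needs no assumption on the tricity. A feasible central limit theorem holds if the variance stabilizes, and a slightly wider confidence interval is valid without that assumption (Theorem 1).
2. For locally regular times the estimator has the classical efficient variance (Theorem 2). Consequently a mesh bound alone, with any $\eta<1$, gives a central limit theorem faster than every rate in LZZ (Corollary 1).
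3. The order $\sqrt{R_n}$ is optimal for every nonrandom design satisfying our condition (Proposition 2). For endogenous times no estimator attains it uniformly, and we find the order that replaces it (Theorem 3).

Several ingredients have precedents. For equidistant times our basic statistic is essentially the efficient realized kernel of Barndorff-Nielsen et al. (2008), or the double exponential pre-averaging of Koike (2017). Shephard and Xiu (2017) use Kalman filtering for irregular noisy prices. Subtracting an estimated stochastic integral is the bias correction of LZZ, and our variance estimator adapts the observed asymptotic variance of Mykland and Zhang (2017). The criterion for stable convergence goes back to Rootzén (1980). Iterated logarithms are known to arise when a mean is estimated under optional stopping (Farrell, 1964; Shin et al., 2019; Kirichenko and Grünwald, 2020).

Section 2 describes the model, Section 3 states the results and Section 4 concludes. The Appendix contains the proofs.

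## 2. Setup and assumptions

**Assumption 1.** $W$ is a Brownian motion for a filtration $(\mathcal F_t)$. The adapted processes $\mu$ and $\sigma\ge\sigma_->0$ are locally bounded. For each $n$ we observe stopping times $0=t_0<\dots<t_N=1$ and
$$Y_i=X_{t_i}+\varepsilon_i .$$
Given $\mathcal F_1$, the $\varepsilon_i$ are independent, with $\mathcal F_{t_i}$-measurable laws, mean $0$, variance $\sigma_\varepsilon^2>0$ and uniformly bounded fourth moments.

This contains the price and noise model of LZZ. Write
$$N_t=\max\{i:t_i\le t\},\qquad \Delta_n=\max_i(t_i-t_{i-1}),\qquad L=\log\log n .$$

Given tuning numbers $c_i>0$, define the *window process* $h$. It starts at $h_0=0$ and increases at unit speed between observations. At $t_i$, $i\ge1$, set
$$g_i=\frac{c_ih_{t_i-}}{1+c_ih_{t_i-}},\qquad h_{t_i}=(1-g_i)h_{t_i-}. \tag{2.1}$$
For $c_i\equiv c$, this is the Kalman filter variance of a Brownian motion observed with noise variance $1/c$. In that case put $R_n(c)=\int_0^1h_t\,dt$. For $c=1$ write $R_n=R_n(1)$ and $H_n=\sup_th_t$. We show in A.1 that
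$$\frac1{3\sqrt N}\le R_n\le H_n\le2\sqrt{\Delta_n},\qquad H_n^2\le2R_n. \tag{2.2}$$

**Condition T.** For some $\delta>0$, $\;P\big(N\le n^{1/\delta},\ H_n^2\le n^{-\delta}R_n\big)\to1$.

The second inequality says that no single window carries a substantial share of $R_n$. By (2.2), Condition T holds whenever $N=O_p(n)$ and $\Delta_n=O_p(n^{-1+\eta})$ with $\eta<1/2$. In particular it holds in the setting of LZZ.

It also allows much longer gaps. Bursts of $1/b$ observations separated by gaps of order $b$ give $R_n\asymp H_n\asymp b$, and $b$ may be any negative power of $n$.

## 3. Main results

We require $c_i$ to be a function of $t_0,\dots,t_i$ and $Y_0,\dots,Y_{i-1}$. Except in Theorem 3, we also require $\max_i(c_i+1/c_i)=O_p(1)$. The choice $c_i\equiv1$ is always allowed.

### 3.1. Recursive local averaging

Let $m=\min\{i\ge1:it_i\ge1\}$ and $\tau=t_m$. Start from $\overline Y_m=Z_m=m^{-1}\sum_{i=1}^mY_i$, and for $i>m$ set
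$$\overline Y_i=\overline Y_{i-1}+g_i(Y_i-\overline Y_{i-1}),\qquad Z_i=Z_{i-1}+g_i(\overline Y_{i-1}-Z_{i-1}).$$
We regard $\overline Y$ and $Z$ as right-continuous step functions of time, and put $F=X-Z$. Define
$$Q_t=\sum_{\tau<t_i\le t}\big\{(Y_i-Z_{i-1})^2-(Y_i-Z_i)^2\big\}.$$

**Proposition 1.** *For $t\ge\tau$,*
$$Q_t=\langle X,X\rangle_t-\langle X,X\rangle_\tau+2\int_\tau^tF\,dX+2\sum_{\tau<t_i\le t}\Delta Z_i\,\varepsilon_i-F_t^2+F_\tau^2. \tag{3.1}$$

*Proof.* Between observations, $dF^2=2F\,dX+d\langle X,X\rangle$. At $t_i$, the decrease of $F^2$ equals the $i$th summand of $Q$ minus $2\Delta Z_i\varepsilon_i$. ∎

Since $\Delta Z_i$ does not involve $\varepsilon_i$, the error in (3.1) is a martingale plus end effects (when $\mu=0$), whatever the times are.

### 3.2. Bias correction

The covariation of this martingale with $X$ is $2\int F\sigma^2dt$, and it is the source of the endogeneity bias. We cancel it as it accumulates, so it need not have a limit.

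Let $J=\lceil\log n\rceil$ and $I_k=((k-1)/J,k/J]$. Estimate $\int_\tau^tF\,ds$ by
$$\widehat S_t=\sum_{\tau<t_i\le t}\big\{g_ih_{t_i-}(Y_i-Z_{i-1})+h_{t_i}\Delta Z_i\big\}.$$
Put $a_t=0$ on $[0,1/J]$ and $a_t=J(\widehat S_{k/J}-\widehat S_{(k-1)/J})$ on $I_{k+1}$. Our estimator is
$$\widehat{\langle X,X\rangle}_t=Q_t-2\sum_{\tau<t_i\le t}a_{t_i}\Delta Z_i .$$
Its error and its variance are
$$\mathrm{Err}_n=\widehat{\langle X,X\rangle}_1-\langle X,X\rangle_1,\qquad V_n=4\int_\tau^1(F_t-a_t)^2\sigma_t^2\,dt+4\sigma_\varepsilon^2\sum_{i>m}(\Delta Z_i)^2 .$$

To estimate $V_n$, let $\widehat\sigma_t^2=J(Q_{k/J}-Q_{(k-1)/J})$ on $I_k$. Choose a nonrandom $K=K_n\in[1,\log n]$, and put $\gamma_i=g_i/K$, $U_m=0$ and
$$U_i=(1-\gamma_{i-1})U_{i-1}+\Delta\widehat{\langle X,X\rangle}_{t_i}-\int_{t_{i-1}}^{t_i}\widehat\sigma^2_t\,dt,\qquad \widehat V_n=\sum_{i>m}\gamma_i(2-\gamma_i)U_i^2. \tag{3.2}$$
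Let $\omega_n=\sup_{|s-t|\le1/J}|\sigma_s^2-\sigma_t^2|$. Below, $\mathcal N$ is standard normal and independent of $\mathcal F_1$, and $v_n>0$ is nonrandom.

**Theorem 1.** *Suppose that Assumption 1 and Condition T hold.*

*(i) Both $V_n/R_n$ and $R_n/V_n$ are $O_p(1)$. If $R_n=O_p(v_n)$, then $\mathrm{Err}_n=O_p(\sqrt{v_n})$.*

*(ii) If $V_n/v_n\to V$ in probability for an $\mathcal F_1$-measurable $V\in(0,\infty)$, then, stably in law,*
$$\mathrm{Err}_n/\sqrt{V_n}\Longrightarrow\mathcal N .$$

*(iii) Without the hypothesis of (ii), $P(\mathrm{Err}_n^2\le\kappa V_n\log\log n)\to1$ for every $\kappa>2$.*

*(iv) If $K\to\infty$ and $K\omega_n^2\to0$ in probability, then $\widehat V_n/V_n\to1$ in probability. Hence $\widehat V_n$ may replace $V_n$ in (ii) and (iii).*

A suitable $K$ exists for every continuous $\sigma$. If $\sigma$ is Hölder continuous of any order, $K=L$ works.

**Remark 1.** Under the conditions of LZZ, part (i) and (2.2) give $\mathrm{Err}_n=O_p(n^{-(1-\eta)/4})$. This is negligible at each of their rates, and so is the length of the interval in (iii). Their quartic and tricity conditions C(6), C(7) and C(7′) are not used.

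**Remark 2.** Parts (i), (iii) and (iv), and Theorem 3(a) below, also hold when the whole model depends on $n$. It suffices that $\sigma_\varepsilon$ is fixed and that the bounds on $\mu$, $\sigma$, $1/\sigma$ and the fourth moments are uniform.

### 3.3. Locally regular times

The next result verifies the hypothesis of Theorem 1(ii) in the classical regime and shows that nothing is lost there.

**Condition R.** There is a positive continuous adapted process $r$ such that, for every $u>0$,
$$\sup_{u/\sqrt n\le t\le1}\big|n^{-1/2}(N_t-N_{t-u/\sqrt n})-ur_t\big|\to0\quad\text{in probability}.$$

**Theorem 2.** *Suppose that Assumption 1 and Condition R hold and that $\sigma$ is continuous. Let $\bar c$ be positive, continuous and adapted, with $\max_{t_i\ge s}|c_i-\bar c_{t_i}|\to0$ in probability for every $s>0$. Put $w=\bar c\sigma_\varepsilon^2$. Then Condition T holds,*
$$\sqrt n\,V_n\overset p\to V=\int_0^1\frac{5\sigma_t^4+2\sigma_t^2w_t+w_t^2}{\sqrt{\bar c_tr_t}}\,dt,$$
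*and $n^{1/4}\mathrm{Err}_n\Longrightarrow\sqrt V\mathcal N$ stably in law. There is a data-driven choice of $c_i$ for which*
$$V=8\sigma_\varepsilon\int_0^1\sigma_t^3r_t^{-1/2}\,dt .$$

For $r\equiv1$, this is the bound of Reiß (2011) for equidistant times and Gaussian noise.

**Corollary 1.** *Suppose that Assumption 1 holds, $\sigma$ is continuous, and $P(\Delta_n\le1/k_n)\to1$ for integers $k_n\to\infty$. Retain the observations at $0$ and $1$, and the first one in each interval $((j-1)/k_n,j/k_n]$. Compute the estimator from these, with $k_n$ in place of $n$ and the data-driven tuning. Then, stably in law,*
$$k_n^{1/4}\,\mathrm{Err}_n\Longrightarrow\Big(8\sigma_\varepsilon\int_0^1\sigma_t^3\,dt\Big)^{1/2}\mathcal N .$$

If $\Delta_n=O_p(n^{-1+\eta})$ for some $\eta<1$, one can take $k_n=\lfloor n^{1-\eta}/\log n\rfloor$. Thinning may waste information, which Theorem 1 avoids.

### 3.4. Optimality

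In the lower bounds the noise is standard Gaussian, $X_0=0$ and $\mu=0$.

**Proposition 2.** *For any nonrandom times and any estimator $T$, there is a nonrandom $\sigma$ with $1\le\sigma^2\le3$ such that*
$$P\big(|T-\langle X,X\rangle_1|\ge\tfrac12\sqrt{R_n}\big)\ge0.3 .$$

Theorem 1(i) attains this order. For endogenous times the answer changes.

**Theorem 3.** *(a) Under Assumption 1 and Condition T, the choice $c_i\equiv\sqrt L$ gives*
$$Q_1-\langle X,X\rangle_1=O_p\Big(\sqrt{L\,R_n(\sqrt L)}\Big).$$

*(b) Fix $\eta\in(0,1/2)$. There are $\kappa>0$ and two sequences of models $P_n^\pm$ satisfying Assumption 1 and Condition T, with $\sup_t|\sigma_t^2-1|\to0$, $\Delta_n\le n^{-1+\eta}$ and $N_t/n\overset p\to t$, such that all estimators $T_n$ satisfy*
$$\liminf_n\max_\pm P_n^\pm\Big(|T_n-\langle X,X\rangle_1|\ge\kappa\sqrt{L\,R_n(\sqrt L)}\Big)\ge\frac13 .$$
*The times can be chosen piecewise equidistant, with $\sqrt{LR_n(\sqrt L)}\asymp L^{3/8}\sqrt{R_n}$. They can also be chosen with bursts, with $\sqrt{LR_n(\sqrt L)}\asymp L^{1/2}\sqrt{R_n}$.*

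Thus no estimator has a standard error of order $\sqrt{R_n}$ uniformly, even under the mesh and counting conditions of LZZ. The interval in Theorem 1(iii) has the best possible order of length over this class.

The exponent $3/8$ arises because the times can react to the price but not to the noise. Shorter windows then trade error that the times can exploit for error that they cannot.

## 4. Concluding remarks

Volatility inference at the optimal rate does not require a limiting description of the observation times. The endogeneity bias can be removed without one, and the remaining cost of endogeneity is a power of $\log\log n$. We have not treated price jumps, serially dependent noise or finite-sample performance.

## Appendix. Proofs

### A.1. Prerequisites

By localization and Girsanov's theorem, we may take $\mu=0$ and $\sigma\le\sigma_+$. The change of measure leaves the conditional law of the noise unchanged. Under the bounds in Remark 2, the measures are contiguous. We may also assume that either $1/C\le c_i\le C$ or $c_i\equiv\sqrt L$.

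We write "w.h.p." for "with probability tending to one". The notation $\alpha\prec\beta$, or $\alpha=O_\prec(\beta)$, means that $|\alpha|\le(\log n)^C\beta$ w.h.p., simultaneously for all times or intervals involved.

**The window process.** By (2.1),
$$\sum_{s<t_i\le t}g_ih_{t_i-}=t-s+h_s-h_t. \tag{A.1}$$
The update $x\mapsto x/(1+cx)$ adds $c$ to $1/x$. It is increasing and 1-Lipschitz, so performing an update before some of the linear growth can only increase the result. With $\Sigma=\sum_{s<t_i\le t}c_i$, this gives
$$\Big(\frac1{h_s+t-s}+\Sigma\Big)^{-1}\le h_t\le t-s+\Big(\frac1{h_s}+\Sigma\Big)^{-1}. \tag{A.2}$$
Monotonicity also shows that if $1/\lambda\le c_i\le\lambda$, then $h$ is within a factor $\lambda$ of the process with $c=1$.

Take $c=1$ for the moment. Induction gives $h_{t_i}\le\sqrt{\Delta_n}$, so $H_n\le2\sqrt{\Delta_n}$. As $h$ starts at zero and rises at most at unit speed, $H_n^2\le2R_n$. The drop $x_i=h_{t_i-}-h_{t_i}$ equals $h_{t_i-}h_{t_i}$, so $h_{t_i-}^2-h_{t_i}^2\ge2x_i^{3/2}$. Hence
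$$R_n\ge\sum x_i^{3/2}\ge(1-h_1)^{3/2}N^{-1/2},\qquad h_1\le1/2 .$$
This proves (2.2). If $m>1$, then $x_i\le H_n^2$ and (A.1) give $t_{m-1}\le H_n+H_n^2/t_{m-1}$. Since $\Delta_n\le H_n$, we always have $\tau\le3H_n$.

From now on, $R=\int_0^1h\,dt$ and $H=\sup h$ refer to the tuning in use. With $\iota=n^{-\delta/2}$, Condition T gives
$$\tau\prec H,\qquad H\prec\iota\sqrt R,\qquad\sqrt H\prec\iota,\qquad R\ge n^{-C}\ \text{ w.h.p.} \tag{A.3}$$
In particular $\tau<1/J$ and $\max g_i\to0$ w.h.p.

**Truncating the noise.** Let $\mathcal G_i$ be generated by $\mathcal F_{t_i}$ and the noise and auxiliary coins of index less than $i$. For $i>m$ put $\ell_i=g_i^{-1/2}\log n$. The conditional mean $\beta_i$ of $\varepsilon_i1\{|\varepsilon_i|\le\ell_i\}$ is $O(\ell_i^{-3})$. Replace this variable by $-\ell_i\operatorname{sign}\beta_i$ with probability $|\beta_i|/(\ell_i+|\beta_i|)$.

The result is conditionally centred and differs from $\varepsilon_i$ with conditional probability $O(\ell_i^{-4})$. By (A.1), $\sum\ell_i^{-4}\le\max c_i/\log^4n\to0$. So, keeping the original gains $g_i$, we may assume for $i>m$ that
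$$E[\varepsilon_i|\mathcal G_i]=0,\quad E[\varepsilon_i^2|\mathcal G_i]=\sigma_\varepsilon^2+O(g_i),\quad E[\varepsilon_i^4|\mathcal G_i]\le C,\quad|g_i\varepsilon_i|\le\sqrt{g_i}\log n .$$

**Martingales.** We use processes $\mathsf M_t=\int_0^t\phi\,dX+\sum_{t_i\le t}\zeta_i$. Here $\zeta_i$ is revealed with $\varepsilon_i$, $E[\zeta_i|\mathcal G_i]=0$, and $|\zeta_i|\le b_i$ for a $\mathcal G_i$-measurable $b_i$. Put
$$\langle\mathsf M\rangle_t=\int_0^t\phi^2\sigma^2ds+\sum_{t_i\le t}E[\zeta_i^2|\mathcal G_i].$$
Formally, pause the clock at each $t_i$ and reveal $\varepsilon_i$ during the pause. Then $\mathsf M$ is a locally square integrable martingale with this predictable variation. Every $(\mathcal F_t)$-martingale remains a martingale and is constant during the pauses.

Bernstein's inequality for martingales (Freedman, 1975; Dzhaparidze and van Zanten, 2001) gives
$$P\big(\exists t:\ |\mathsf M_t|\ge x,\ \langle\mathsf M\rangle_t\le v,\ \max_{t_i\le t}b_i\le b\big)\le2e^{-x^2/(2v+2bx)}. \tag{A.4}$$

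**Lemma 1.** *(a) If $\langle\mathsf M\rangle_1+\max b_i\le n^C$ w.h.p., then for every $p>0$,*
$$\mathsf M_t-\mathsf M_s\prec(\langle\mathsf M\rangle_t-\langle\mathsf M\rangle_s)^{1/2}+\max b_i+n^{-p}.$$
*(b) Let $\Lambda$ be a random variable such that, w.h.p., $\langle\mathsf M\rangle_1\le\Lambda$, $n^{-C}\le\Lambda\le n^C$ and $\max b_i\le\sqrt\Lambda/\log n$. Then $\mathsf M_1^2\le\kappa\Lambda L$ w.h.p. for every $\kappa>2$.*

*Proof.* (a) Start the martingale at each of the polynomially many times when $\langle\mathsf M\rangle$ first reaches a multiple of $n^{-2p}$. Apply (A.4) with dyadic $v,b$ and $x=(\sqrt v+b)\log^2n$, and take a union bound. Compare a general $s$ with the last such time before it.

(b) Fix $\lambda\in(1,\kappa/2)$. Apply (A.4) at the $O(\log n)$ relevant levels $v=\lambda^k$, with $x^2=\kappa vL/\lambda$ and $b=\sqrt v/\log n$. Each probability is at most $(\log n)^{-\kappa/(2\lambda)+o(1)}$. ∎

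We also need a pathwise fact. Let $\varphi:(\tau,t]\to[0,1]$ be a nondecreasing step function, and suppose $|G_t-G_s|\le\alpha(t-s+H)^{1/2}$ for $s\in[\tau,t]$. Since $\varphi$ is a mixture of indicators of intervals ending at $t$, Jensen's inequality gives
$$\Big|\int_{(\tau,t]}\varphi\,dG\Big|\le\alpha\Big(\int_\tau^t\varphi\,ds+H\Big)^{1/2}. \tag{A.5}$$

Put $e=X-\overline Y$, $\xi=(e,F)$ and $D=F-e$. Between observations, $de=dF=dX$. At $t_i$,
$$(h,e,F)\mapsto\big((1-g_i)h,\ e-g_i(e+\varepsilon_i),\ F-g_iD\big). \tag{A.6}$$

**Lemma 2.** $\sup_{t\ge\tau}|\xi_t|^2\prec H$.

*Proof.* Let $G_t=X_t-\sum_{\tau<t_i\le t}g_i\varepsilon_i$. By Lemma 1 and (A.1), the increments of $X$ and $G$ are $\prec(t-s+H)^{1/2}$. The initial noise average is $O_p(m^{-1/2})$ and $1/m\le\tau$, so $|\xi_\tau|^2\prec H$. With $\varphi(s)=\prod_{s<t_i\le t}(1-g_i)$,
$$e_t=\varphi(\tau)e_\tau+\int_{(\tau,t]}\varphi\,dG,\qquad F_t=\varphi(\tau)F_\tau+\int_\tau^t\varphi\,dX+\sum_{\tau<t_i\le t}\varphi(t_i)g_ie_{t_i-}.$$
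Now use (A.5), $\int_\tau^t\varphi\,ds\le h_t$ and $\sum\varphi(t_i)g_i\le1$. ∎

The next lemma replaces the laws of large numbers usually assumed for the times. Write $\sum_Ig\phi$ for $\sum_{t_i\in I}g_i\phi_{t_i-}$. The default range of sums and integrals is $(\tau,1]$. For a polynomial $f(h,e,F)$ define
$$\mathcal Af=\partial_hf+\tfrac12\sigma^2(\partial_e+\partial_F)^2f,\qquad\mathcal Lf=-h\partial_hf-e\partial_ef-D\partial_Ff+\tfrac12c_i\sigma_\varepsilon^2h\,\partial_e^2f .$$
Put $\Gamma=1+\sigma_+^2+\sigma_\varepsilon^2\max c_i$.

**Lemma 3.** *Let $f$ be homogeneous of degree $d$, with $h$ counted twice. Uniformly over intervals $I\subset(\tau,1]$,*
$$\int_I\mathcal Af\,dt+\sum_Ig\mathcal Lf\prec\begin{cases}\iota,&d=2,\\ \iota R,&d=4,\end{cases} \tag{A.7}$$
$$\sum_Ig|\xi|^2\le2\Gamma|I|+O_\prec(\iota). \tag{A.8}$$
*Moreover, w.h.p.,*
$$\sum gh^2=R(1+o(1)),\qquad\int|\xi|^2dt+\sum gh|\xi|^2\le C\Gamma R,\qquad\sum g|\xi|^4\le C\Gamma^2R. \tag{A.9}$$
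*The same holds, with $\sigma_\varepsilon=0$ in $\mathcal L$ and $\Gamma$, if $\varepsilon_i$ is replaced by zero for $i>m$.*

*Proof.* Let $\rho=h+|\xi|^2\prec H$. By (A.6), the jump of $f$ at $t_i$ is a polynomial in $g_i\varepsilon_i$, whose $k$th coefficient is $O(\rho^{(d-k)/2})$. We have $g_i=c_i(1-g_i)h_{t_i-}\prec\rho$ and $g_i\varepsilon_i\prec\sqrt\rho$. So the jump has conditional mean
$$g_i\mathcal Lf+O_\prec(g_i\rho^{d/2}\sqrt H).$$
Its centred part has a $\mathcal G_i$-measurable bound $\prec\rho^{d/2}$ and conditional variance $\prec g_ih_{t_i-}\rho^{d-1}$. Between observations, $df=\mathcal Af\,dt+O(\rho^{(d-1)/2})\,dX$.

By Lemma 1, the left side of (A.7) is therefore
$$\prec H^{d/2}+\Big(\int\rho^{d-1}dt+\sum gh\rho^{d-1}\Big)^{1/2}+\sqrt H\sum g\rho^{d/2}. \tag{A.10}$$

For $d=2$ this is $\prec\iota(1+\sum g|\xi|^2)$, by (A.1). Take $f=|\xi|^2$. Then $\mathcal Af=2\sigma^2$ and $\mathcal Lf\le-|\xi|^2+c_i\sigma_\varepsilon^2h$, because
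$$|\xi|^2\le2e^2+2FD\le3|\xi|^2 .$$
Taking $I=(\tau,1]$ shows that $\sum g|\xi|^2\prec1$. This gives (A.7) for $d=2$, and then (A.8).

For $d=4$, put $\Theta=\int\rho\,dt+\sum g\rho^2$. By (A.3), the bound (A.10) is $\prec H^2+H\sqrt\Theta+\sqrt H\,\Theta\prec\iota(R+\Theta)$. Let $x=\sum gh|\xi|^2$. The choices $f=h^2$, $h|\xi|^2$ and $|\xi|^4$ give, up to errors of this size,
$$\sum gh^2=R,\qquad\int|\xi|^2dt\le4x,\qquad2\sum g|\xi|^4\le12\sigma_+^2\int|\xi|^2dt+6\sigma_\varepsilon^2\max c_i\,x\le48\Gamma x .$$
Since $h|\xi|^2\le|\xi|^4/(48\Gamma)+12\Gamma h^2$, we get $x\le x/2+12\Gamma R+O_\prec(\iota(R+\Theta))$. Consequently
$$\Theta\le C\Gamma^2R+O_\prec(\iota(R+\Theta)).$$
The last $\Theta$ can be absorbed on the left. This proves (A.9), and (A.7) for $d=4$. ∎

### A.2. Proof of Theorem 1

Here $\Gamma$ is bounded and $R\asymp R_n$.

**Step 1: The bias correction.** Let $S_t=\int_\tau^{t\vee\tau}F\,ds$. Integration by parts for $hF$ gives
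$$\widehat S_t-S_t=\int_\tau^th\,dX+\sum_{\tau<t_i\le t}g_ih_{t_i-}\varepsilon_i-h_tF_t+h_\tau F_\tau\prec\sqrt{HR}, \tag{A.11}$$
where the bound follows from Lemmas 1–3. By Cauchy–Schwarz on each block, w.h.p.,
$$\int a^2dt\le2\int F^2dt+o(R)\le CR,\qquad\sup|a|\prec\sqrt R .$$
The integral $\int_0^ta\,ds$ is a convex combination of values of $\widehat S$ at times within $2/J$ of $t$. Hence
$$\sup_t\Big|\int_\tau^t(F-a)\,ds\Big|\le\sup|\widehat S-S|+\Big(\frac2J\int F^2dt\Big)^{1/2}=o_p(\sqrt R). \tag{A.12}$$

**Step 2: The order of $V_n$.** We have
$$(\Delta Z_i)^2=g_i\,c_i(1-g_i)\,h_{t_i-}D_{t_i-}^2 .$$
So (A.9) and Step 1 give $V_n\le CR$ w.h.p. For the lower bound take $f=hD^2$. Then $\mathcal Af=D^2\ge0$ and
$$\mathcal Lf=-3hD^2+2heD+c_i\sigma_\varepsilon^2h^2 .$$
With $y=\sum ghD^2$, (A.7) and (A.9) give $R\le C(y+\sqrt{Ry})$ w.h.p. Thus $y\ge R/C$, and $V_n\ge R/C'$ w.h.p.

**Step 3: Martingale representation.** Define
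$$M_t=2\int_\tau^t(F-a)\,dX+2\sum_{\tau<t_i\le t}\Delta Z_i\varepsilon_i .$$
Then $\langle M\rangle_1=V_n(1+o_p(1))$, and the jump bounds of $M$ are $\prec H$. Substitute $dZ=dX-dF$ in the bias correction and sum by parts. By (3.1),
$$\widehat{\langle X,X\rangle}_t=\langle X,X\rangle_t+M_t-(F_t^2-2a_tF_t)+B_t. \tag{A.13}$$
Here $B_\tau=F_\tau^2-\langle X,X\rangle_\tau\prec H$, and $B$ changes only by a jump $-2F\Delta a$ at each point $k/J$. Its total variation is $\prec\sqrt{RH}$. Therefore
$$\mathrm{Err}_n=M_1+O_\prec(\iota\sqrt R).$$
Part (i) follows from Step 2 and Lenglart's inequality. Part (iii) follows from Lemma 1(b) with $\Lambda=\langle M\rangle_1$.

**Step 4: The central limit theorem.** Under the hypothesis of (ii), $R=O_p(v_n)$. Fix $A>0$. Let $\widetilde M$ be $M/\sqrt{v_n}$, stopped just before its predictable variation exceeds $A$ or a jump bound exceeds $\sqrt\iota$. On $\{V<A\}$, w.h.p. it is not stopped.

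Let $\phi$ be its integrand with respect to $X$. Then $\int\phi^2dt\le C$, and $\sup_t|\int_0^t\phi\,ds|\to0$ in probability by (A.12).

For real $u$, the process $\mathcal E_t=\exp(\mathrm iu\widetilde M_t+u^2\langle\widetilde M\rangle_t/2)$ is bounded. By Itô's formula, and a third-order expansion at the jumps, it is a martingale plus a process of total variation $O(\sqrt\iota)$.

Let $\chi$ be bounded and $\mathcal F_1$-measurable. The covariation of $X$ with $E[\chi|\mathcal F_t]$ has a density $\psi$ with $E\int\psi^2dt<\infty$, and
$$E[\chi(\mathcal E_1-1)]=\mathrm iu\,E\int_0^1\mathcal E_t\phi_t\psi_t\,dt+o(1).$$
Approximate $\psi$ in $L^2(dt\otimes P)$ by a bounded process that is constant on the intervals of a grid of mesh $1/k$. By orthogonality of martingale increments,
$$E\int_0^1|\mathcal E_t-\mathcal E_{\lfloor kt\rfloor/k}|^2dt\le C/k+o(1).$$
After both replacements, the integral is a finite combination, with bounded coefficients, of integrals of $\phi$ over grid intervals. These tend to zero in $L^1$. Refining the approximations, we obtain $E[\chi\mathcal E_1]\to E\chi$.

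Replace $\chi$ by $\chi e^{-u^2V/2}1\{V<A\}$ and let $A\to\infty$. This gives $M_1/\sqrt{v_n}\Longrightarrow\sqrt V\mathcal N$ stably, and (ii) follows.

**Step 5: The variance estimator.** For a process $G$, run the recursion (3.2) with the increments of $G$. Call the result $U^G$, and put $\|G\|^2=\sum\gamma_i(2-\gamma_i)(U_i^G)^2$. This defines a seminorm. Equivalently, $U_i^G=G_{t_i}-\overline G_{i-1}$, where $\overline G_m=G_\tau$ and $\overline G_i=(1-\gamma_i)\overline G_{i-1}+\gamma_iG_{t_i}$. Telescoping gives
$$\|G\|^2=\sum\big\{(U_i^G)^2-(1-\gamma_{i-1})^2(U_{i-1}^G)^2\big\}-(1-\gamma_N)^2(U_N^G)^2. \tag{A.14}$$
By convexity, any recursion $x_i=(1-\gamma_i)x_{i-1}+\gamma_iy_i$ satisfies
$$\sum\gamma_ix_{i-1}^2\le x_m^2+\sum\gamma_iy_i^2. \tag{A.15}$$

For $G_t=t$ write $\Pi_i=U_i^G$. Then $x_{i-1}=\Pi_i-h_{t_i-}$ obeys this recursion with $y_i=(K-1)h_{t_i-}$ and $x_m=-h_\tau$. Hence, w.h.p.,
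$$\Pi_i\le KH,\qquad\sum\gamma_i\Pi_i^2\le CKR .$$

By (A.13), $\widehat V_n$ is the squared seminorm of
$$M+\int_\tau^\cdot(\sigma^2-\widehat\sigma^2)\,ds-(F^2-2aF)+B .$$
We treat the four terms in turn.

*The martingale.* By Lemma 1 and (A.1), $M_t-M_s\prec\sqrt{H(t-s+H)}$. Put $\mathcal U_t=M_t-\overline M_{i-1}$ on $(t_{i-1},t_i]$. Applying (A.5) with $\varphi(s)=\prod_{s\le t_j<t}(1-\gamma_j)$, whose integral is at most $\Pi_i$, gives $\mathcal U\prec H$. By (A.14) and Itô's formula,
$$\|M\|^2=[M]_1+2\int\mathcal U_-\,dM+O_\prec(H^2).$$
Both $[M]-\langle M\rangle$ and $\int\mathcal U_-dM$ have predictable variation $\prec H^2R$ and jump bounds $\prec H^2$. So $\|M\|^2=V_n+o_p(R)$.

*The volatility term.* By (3.1) and Lemmas 1–3, $Q_t-\langle X,X\rangle_t\prec\sqrt R$. Hence
$$\sup_t|\widehat\sigma_t^2-\sigma_t^2|\le\omega_n+O_\prec(\iota). \tag{A.16}$$
The squared seminorm of this term is at most $2\sup|\widehat\sigma^2-\sigma^2|^2\sum\gamma_i\Pi_i^2=o_p(R)$.

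*The end effects.* Note that $|F_{t_i}|\le|\xi_{t_i-}|$. Use (A.15), (A.9), and (A.8) on each block $I_k$. Then, w.h.p.,
$$\|F^2-2aF\|^2\le CF_\tau^4+\frac CK\Big(\sum g|\xi|^4+\int a^2dt\Big)=o_p(R).$$

*The remainder.* By (A.14), $\|B\|^2$ is at most twice the squared total variation of $B$, so it is $\prec RH$.

The triangle inequality and Step 2 prove (iv). ∎

### A.3. Proofs of Theorem 2 and Corollary 1

**Step 1: The window.** Condition R gives $N=O_p(n)$. With (A.2) it gives $H=O_p(n^{-1/2})$. So Condition T holds by (2.2).

Let $\beta=\bar c_tr_t$. Apply (A.2) on $k$ consecutive intervals of length $u/\sqrt n$ ending at $t\ge s>0$. Up to a uniform $o_p(1)$ term, $\sqrt n\,h_t$ lies between the $k$th iterates of
$$y\mapsto\big((y+u)^{-1}+\beta u\big)^{-1}\ \text{ from }0,\qquad y\mapsto u+\big(y^{-1}+\beta u\big)^{-1}\ \text{ from }\infty .$$
As $k\to\infty$, these converge to the positive roots of $\beta y(y+u)=1$ and $\beta y(y-u)=1$, locally uniformly in $\beta$. Letting $u\to0$ shows that
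$$\sqrt n\,h_t\to\pi_t=(\bar c_tr_t)^{-1/2}$$
in probability, uniformly on $[s,1]$.

**Step 2: Second moments.** Let $I\subset[s,1]$ be an interval. By (A.1), $\sum_Igc\sigma_\varepsilon^2h\to\int_Iw\,dt$. Apply (A.7) with $f=e^2$, $eF$ and $F^2$. Solving the three resulting equations gives, in probability,
$$\sum_Ige^2\to\int_I\frac{\sigma^2+w}2,\qquad\sum_IgeF\to\int_I\frac{3\sigma^2+w}4,\qquad\sum_IgF^2\to\int_I\frac{5\sigma^2+w}4 .$$
Hence $\sum_IgD^2\to\int_I(\sigma^2+w)/4$. By (A.8), continuous weights may be inserted in these limits. Next, $f=hF^2$ gives
$$\sqrt n\int_IF^2dt=\sqrt n\Big\{\sum_Igh(3F^2-2eF)-\int_I\sigma^2h\,dt\Big\}+o_p(1)\to\int_I\pi\,\frac{5\sigma^2+w}4\,dt .$$
Also $\sqrt n\,\sigma_\varepsilon^2\sum_I(\Delta Z)^2\to\int_I\pi w(\sigma^2+w)/4$. So if $a$ is omitted, $[s,1]$ contributes
$$\int_s^1\pi\,(5\sigma^4+2\sigma^2w+w^2)\,dt$$
to the limit of $\sqrt nV_n$.

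**Step 3: The remaining terms.** On a block $I_k\subset[s,1]$, the sums
$$\sum gD=\sum\Delta Z_i,\qquad\sum ge=\sum\Delta\overline Y_i-\sum g_i\varepsilon_i$$
are $\prec1$, and hence so is $\sum gF$. The increment of $\widehat S$ over the block is
$$\sum_{t_i\in I_k}g_i(h_{t_i-}F_{t_i-}+h_{t_i}D_{t_i-})+O_\prec(H).$$
Replace $h$ by $\pi_{k/J}/\sqrt n$. The resulting main term is $\prec n^{-1/2}$, and the error is $o_p(n^{-1/2})\sum_{I_k}g|\xi|$. By Cauchy–Schwarz, (A.1) and (A.8), $\sum_{I_k}g|\xi|=O_p(n^{1/4}/J)$ uniformly in $k$. Thus $a=o_p(n^{-1/4})$ uniformly on $[2s,1]$.

On $(\tau,2s]$, use (A.8), (A.7) with $f=h|\xi|^2$, and the blockwise bound on $a^2$ from A.2. They show that this interval contributes $O_p(1)s+o_p(1)$ to $\sqrt nV_n$. Letting $s\to0$ proves $\sqrt nV_n\to V$, and Theorem 1(ii) applies.

**Step 4: Tuning.** Make a preliminary run with $c\equiv1$, and put
$$\widehat\sigma_\varepsilon^2=\sum_{t_i\le1/J}(\Delta Y_i)^2/(2N_{1/J}).$$
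This is consistent by the conditional law of large numbers. For $t_i\in I_{k+1}$, let $c_i$ be the preliminary value of $\widehat\sigma^2$ on $I_k$ divided by $\widehat\sigma_\varepsilon^2$. Set $c_i=1$ on $I_1$ and whenever this ratio is not a positive number. By (A.16), the hypotheses hold with $\bar c=\sigma^2/\sigma_\varepsilon^2$. Then $w=\sigma^2$, which gives the stated variance.

In Corollary 1 the retained times are stopping times, and Assumption 1 still holds. They satisfy Condition R with $k_n$ in place of $n$ and $r\equiv1$. ∎

### A.4. Proofs of Proposition 2 and Theorem 3

For covariance matrices $\Sigma_1\ge\Sigma_0>0$, the inequality $x-\log(1+x)\le x^2/2$ for $x\ge0$ gives
$$\mathrm{KL}\big(N(0,\Sigma_1),N(0,\Sigma_0)\big)\le\tfrac14\big\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\big\|_F^2. \tag{A.17}$$
We also use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

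**Proof of Proposition 2.** Take $c=1$ and $\phi=h/\sqrt{R_n}\le\sqrt2$. Compare $\sigma^2=1$ with $\sigma^2=1+\phi$. The integrated volatilities differ by $\sqrt{R_n}$.

Let $z_s=(1\{t_i\ge s\})_i$. The covariance of the data under $\sigma^2=1$ is $\Sigma_0=\mathrm{Id}+\int z_sz_s^\top ds$. Put $k(s,t)=z_s^\top\Sigma_0^{-1}z_t$, so that $\int k(s,t)^2dt\le k(s,s)$.

The number $k(s,s)$ is the Fisher information for a shift $y$ added to the price from time $s$ on. The shifted data can be generated from $(Y_i)_{t_i<s}$ and $X_s+y$, which carry information $1/h_{s-}$. Hence $k(s,s)\le1/h_{s-}$, and (A.17) gives
$$\mathrm{KL}\le\tfrac14\iint\phi_s\phi_tk(s,t)^2\,ds\,dt\le\tfrac14\int\phi_s^2/h_s\,ds=\tfrac14 .$$
The two error probabilities therefore sum to at least $1-8^{-1/2}>0.6$. ∎

**Proof of Theorem 3(a).** Here $c=\sqrt L$, and $R=R_n(\sqrt L)$ is $\mathcal F_1$-measurable. In the conditional variance computations we use the untruncated noise.

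Split $\overline Y=\overline Y'+\overline Y''$ and $Z=Z'+Z''$. The primed recursions have the original initial value and inputs $X_{t_i}$. The doubly primed ones start at zero and have inputs $\varepsilon_i$. Define $F'$ and $\xi'$ accordingly. By (3.1), the error is
$$2\int F'dX+2\sum\Delta Z_i\varepsilon_i-2\int Z''dX+O_\prec(H).$$

For the primed run, Lemma 3 holds with bounded $\Gamma$. So Lemma 1(b), with $\Lambda=CR$, bounds the first term by $O_p(\sqrt{LR})$.

For the second term, (A.9) gives $\sum(\Delta Z_i)^2\le Cc\Gamma R\le C'LR$ w.h.p. Lenglart's inequality, applied conditionally on $\mathcal F_1$, again gives $O_p(\sqrt{LR})$.

For the third term, write $dX=dF'+dZ'$ and sum by parts:
$$\int Z''dX=Z''_NF'_1+\sum(\alpha_i\overline Y''_{i-1}+\beta_iZ''_{i-1}).$$
The first term is $\prec H$. The coefficients depend only on $\mathcal F_1$ and the initial value, and $|\alpha_i|+|\beta_i|\le Cg_i|\xi'_{t_i-}|$. Thus $\sum(\alpha_i^2+\beta_i^2)\le CcR$ w.h.p.

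By (2.1), $1/g_i-1\le1/g_{i-1}$. So a recursion $u_i=(1-g_i)u_{i-1}+g_iy_i$ with $u_m=0$ satisfies
$$2u_iy_i\ge u_i^2+u_i^2/g_i-u_{i-1}^2/g_{i-1}.$$
Summing gives $\|u\|_2\le2\|y\|_2$, as in the classical proof of Hardy's inequality. Hence the linear maps from $\varepsilon$ to $\overline Y''$ and $Z''$ have norms at most $2$ and $4$. The sum above therefore has conditional variance at most $CcR\le CLR$. ∎

**Proof of Theorem 3(b).**

*Step 1: The times.* Let $k_n=\lfloor\eta\log n/(8\log16)\rfloor$ and $\lambda=1/(2k_n+2)$. Stage $j\in\{1,\dots,k_n\}$ is the interval $(j\lambda,(j+1)\lambda]$. Divide it into
$$\nu_j=16^{k_n-j}\lceil n^{1/2-\eta/4}\rceil$$
cells of length $b_j=\lambda/\nu_j$. Then $\tfrac12\lambda n^{-1/2+\eta/8}\le b_j\le n^{-1/2+\eta/4}$.

In the first pattern, observe at the endpoints of $q_j=\lceil1/(5b_j\sqrt L)\rceil$ equal parts of each cell. In the second pattern, add $\lceil1/b_j\rceil$ observations within $n^{-2}$ after the start of each cell.

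The stages are run in order, until the rule below stops them or they are exhausted. Before and after them, $\sigma=1$ and we observe at the multiples of $1/n$. For large $n$ we have $\Delta_n\le n^{-1+\eta}$, and the stages contain $o(n)$ observations. Condition T follows from (2.2).

*Step 2: The two models.* On stage $j$ let $\sigma^2=1+\varsigma_j\theta_j$, where $\theta_j=\sqrt{L/\nu_j}$ and the $\varsigma_j$ are independent fair signs. Let $p_j^\pm$ be the density of the $\nu_j$ cell increments of $X$ when $\varsigma_j=\pm1$.

Under $P_n^\pm$, at the end of stage $j$, continue if $\varsigma_j=\mp1$. If $\varsigma_j=\pm1$, stop with probability $(p_j^+\wedge p_j^-)/p_j^\pm$, evaluated at these increments. A second Brownian motion supplies the signs and the randomization. The times are stopping times and are independent of the noise.

In both models, the probability of stopping at stage $j$, given that it is reached, is
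$$\pi_j=\tfrac12\int p_j^+\wedge p_j^-\ge\tfrac14\Big(\int\sqrt{p_j^+p_j^-}\Big)^2=\tfrac14(1-\theta_j^2)^{\nu_j/2}\ge\tfrac15(\log n)^{-1/2}.$$
So w.h.p. the rule stops by stage $(\log n)^{3/4}$, that is, at a time tending to zero. Hence $N_t/n\to t$.

*Step 3: The models are close.* Within stage $j$, subtract from each observation the linear interpolation of $X$ between the cell endpoints. Given $\varsigma_j=\pm1$, these residuals are independent of the cell increments and have law
$$\mathcal K_j^\pm=N\big(0,\mathrm{Id}+(1\pm\theta_j)\Sigma_j\big).$$
Here $\Sigma_j$ consists of $\nu_j$ Brownian bridge blocks, each with trace at most $q_jb_j/4+n^{-2}\lceil1/b_j\rceil\le1/(5\sqrt L)$. By (A.17), the divergence is at most $\theta_j^2\nu_j/(25L)=1/25$. So $\mathrm{TV}(\mathcal K_j^+,\mathcal K_j^-)<0.15$.

Under $P_n^\pm$, the joint measure of increments and residuals on the event of stopping at this stage is
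$$\tfrac12(p_j^+\wedge p_j^-)\otimes\mathcal K_j^\pm .$$
On the event of continuing, it is $\tfrac12p_j^+\otimes\mathcal K_j^++\tfrac12p_j^-\otimes\mathcal K_j^-$ minus this measure. The two laws of the stage's increments, residuals and decision thus differ in total variation by at most $0.3\,\pi_j$.

Couple the models stage by stage. Since $\sum_jP(\text{stage }j\text{ is reached})\,\pi_j\le1$, the laws of the full data differ by at most $0.3$.

*Step 4: The targets are far apart.* Suppose the rule stops at stage $j$. Under $P_n^\pm$ we have $\varsigma_j=\pm1$, and $\theta_i=4^{i-j}\theta_j$ for $i\le j$. Hence
$$\pm\big(\langle X,X\rangle_1-1\big)\ge\tfrac23\lambda\theta_j=\tfrac23\sqrt{L\lambda b_j}.$$
If $T_n$ has a smaller error than this, the sign of $T_n-1$ identifies the model. By Step 3, the two probabilities of an error at least this large sum to at least $0.7-o(1)$.

It remains to evaluate $R_n(\cdot)$. For $c=\sqrt L$, apply (A.2) on intervals of length comparable to $b_i$. It gives $h\le Cb_i$ throughout stage $i$, and $h\ge b_i/C$ on the last quarter of each cell. The time outside the stages contributes $O(n^{-1/2})=o(\lambda b_j)$. As the $b_i$ grow geometrically,
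$$R_n(\sqrt L)\asymp\lambda b_j .$$
For $c=1$, the same bounds hold in the second pattern, so $R_n\asymp\lambda b_j$. In the first pattern, (A.2) on intervals of length $L^{1/4}b_i$ gives $R_n\asymp L^{1/4}\lambda b_j$. This completes the proof. ∎
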